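\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{{\bm x}}
\newcommand{\Pp}{\mathcal P}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}
\title{Order-Independent Costs with Finitely Many Auxiliary States: Locally, Only Integral and $L^\infty$ Terms Occur}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cost that adds an integral term to a peak ($L^\infty$) term can be approximated to any accuracy by standard control problems with two auxiliary states. We ask which other costs can be handled with a fixed number $d$ of continuous auxiliary states, at every accuracy and under every bound on the speed. We study costs of continuous trajectories in $\R^n$ that are uniformly continuous on bounded sets and order-independent, meaning that they depend only on the time spent in each region. No differentiability is assumed.

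Every such cost has a local normal form. Any Lipschitz history can be extended, within any neighborhood of its range, so that the cost becomes a function of $k$ integrals and $m$ running maxima, with $k+m\le d$, for as long as the state stays near the extended range. A global formula need not exist. It does exist if the cost is also covariant under shifts of the state. The integrands are then exponential polynomials, the maxima are those of linear functions, and the least $k+m$ equals the least number of auxiliary states. For scalar trajectories, the only coherent costs in the class are the convex combinations of the time average and the peak.

Finally, for a fluid queue with occupancy in $[0,1]$ and rates that may be arbitrarily large, we show that the optimal error with $d$ auxiliary states is $1/(2(d+1))$ for every percentile below the peak.
\end{abstract}

\section{Introduction}

Dynamic programming applies directly to costs that add up over time. For other costs, the usual remedy is to append auxiliary states that summarize the past. The work needed to solve a Hamilton--Jacobi--Bellman (HJB) equation on a grid grows exponentially with its dimension, so the remedy is useful only when few states are needed.

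Dhiman, Kavitha and Hemachandra \cite{DKH} study an important case. Up to sign, and apart from control-dependent and terminal terms, their cost is
\begin{equation}\label{eq:DKH}
J(\x)=\int_0^1\ell(x(t))\,dt+\max_{0\le t\le1}g(x(t)).
\end{equation}
For each $\delta>0$ they construct a differential equation whose solution stays within $\delta$ of the running maximum. This gives a standard control problem with one auxiliary state for the integral and one for the peak. The number of states does not grow as $\delta\to0$.

A designer may prefer another summary of a trajectory, such as a percentile of the queue length, its average over the worst part of the day, or the diameter of the region visited. One would like to know when a reduction of the same kind exists. Jones and Peet \cite{JP} build many costs with small augmentations from sums and maxima, and they remark that there is no evident test for whether a given cost has one.

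We prove a converse to these constructions. We consider costs that are uniformly continuous on bounded sets and \emph{order-independent}: they depend only on how long the trajectory stays in each region. Let $d(J)$ be the least number of continuous auxiliary states that suffices for every accuracy and every bound on the speed. The auxiliary dynamics may be nonlinear, may depend on time and on the order of events, and may change with the accuracy and the speed bound.

Our first contribution is a local normal form (Theorem~\ref{thm:local}). If $d(J)\le d$, then
\begin{equation}\label{eq:NF}
J(\x)=\Psi\Big(\int_0^1\ell_1(x)\,dt,\dots,\int_0^1\ell_k(x)\,dt,\ \max_t g_1(x(t)),\dots,\max_t g_m(x(t))\Big),\qquad k+m\le d,
\end{equation}
for all trajectories that cover a certain set and stay near it. This set can be chosen to contain the range of any given Lipschitz history and to lie in any neighborhood of that range. For $n=1$ this gives local formulas on an open dense set of trajectories. For $n\ge2$ we do not claim that the sets on which they hold have interior in the uniform topology. An example shows that a single global formula can fail to exist.

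Our second contribution is a complete classification when shifting the trajectory by a constant changes the cost in an affine way (Theorem~\ref{thm:global}). Then $d(J)<\infty$ if and only if \eqref{eq:NF} holds for all trajectories, with exponential polynomials $\ell_i$ and linear functions $g_j$. The least value of $k+m$ is exactly $d(J)$.

As a consequence, a coherent order-independent cost of scalar trajectories has $d(J)<\infty$ if and only if
\[
J(\x)=(1-\beta)\int_0^1x(t)\,dt+\beta\max_t x(t)\qquad\text{for some }\beta\in[0,1]
\]
(Theorem~\ref{thm:coherent}). Up to scale, this is the congestion cost in the queueing problem of \cite{DKH}. No other coherent order-independent cost can be treated by their method.

\subsection*{Connection to earlier work}
HJB equations for running maxima go back to \cite{BI,Barron}; see \cite{BPZ,MRR} for later developments. Further costs with small augmentations are collected in \cite{JP,Nagele,Tang}. These works show that certain costs can be augmented. Our results restrict the costs that can.

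The closest converse results known to us assume a special form for the summary or allow no auxiliary state. Rowland et al.\ \cite{Rowland} classify the finite families of \emph{expectations} of a random return that are closed under the Bellman operator. Marthe, Garivier and Vernade \cite{MGV} classify the $W_1$-continuous functionals of the return that dynamic programming can optimize. Their continuity assumption excludes peaks. Kupper and Schachermayer \cite{KS} classify law-invariant time-consistent risk measures, and the coherent ones are the mean and the essential supremum. Xu \cite{Xu} determines when weighted sums of rewards have a finite autonomous augmentation. Sums and maxima also arise from separability axioms \cite{Bohn,SS}, and sums arise in the Pitman--Koopman--Darmois theorem \cite{BNP}.

Several of our tools have precedents. Antipodal lower bounds for continuous encodings appear in \cite{DHM}. The passage from equivalent points of a cone to linear subspaces is in the spirit of \cite{LM}. Our bound on independent excursions is related to Lawson's bound on the breadth of a topological semilattice \cite{Lawson}. The main new steps are the construction of the functions $g_j$ in any dimension, the joint bound $k+m\le d$ under approximate augmentation, and the proof that shift covariance forces the $g_j$ to be linear.

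\subsection*{Queueing control}
The peak is the $100$th percentile of the occupancy, and one state tracks it exactly. Every lower percentile behaves differently. For occupancy in $[0,1]$, the optimal error that $d$ states can guarantee at all speeds is $1/(2(d+1))$ (Theorem~\ref{thm:queue}).

Section~\ref{sec:model} describes the model. Section~\ref{sec:int} finds the integral terms, and Section~\ref{sec:peak} finds the $L^\infty$ terms. The global results are in Section~\ref{sec:global}, the queue is in Section~\ref{sec:queue}, and Section~\ref{sec:concl} concludes.

\section*{Notation}
The horizon is $T=[0,1]$, and bold letters denote trajectories. The \emph{occupation measure} $\mu_\x$ is the image of Lebesgue measure under $\x$. Its support is the range of $\x$.

A \emph{continuum} is a nonempty compact connected subset of $\R^n$. Limits of continua are taken in the Hausdorff metric. We write $K^\epsilon$ for the closed $\epsilon$-neighborhood of $K$ and $B_s$ for the closed ball of radius $s$ about $0$.

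A \emph{trace} is the range of a Lipschitz path. A trace is the range of a Lipschitz loop based at any of its points, and a finite connected union of traces is a trace. Every continuum is a limit of polygonal traces through any given finite subset of it.

\section{Model description}\label{sec:model}

Consider the minimization of a cost $J:C(T;\R^n)\to\R$ over the trajectories of $\dot x=f(t,x,u)$. Let $X_M(t)$ be the set of paths $\bm\xi:[0,t]\to\R^n$ with $|\xi(0)|\le M$ and Lipschitz constant at most $M$. We give it the $W^{1,1}$ norm and write $X_M=X_M(1)$.

Under the usual growth conditions, the trajectories that start in a bounded set lie in some $X_M$. Conversely, $X_M$ is the set of trajectories of $\dot x=u$, $|u|\le M$, with $|x(0)|\le M$. So a reduction that is to work for every system must work on every $X_M$.

\subsection{Auxiliary states}
A \emph{standard problem} with $d$ auxiliary states and error $\delta$ on $X_M$ consists of an equation for $y\in\R^d$ and a terminal cost $\Psi$ such that
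\begin{equation}\label{eq:standard}
\dot y=G(t,x,\dot x,y),\quad y(0)=y_0(x(0)),\qquad |J(\x)-\Psi(x(1),y(1))|\le\delta\quad\text{for all }\x\in X_M .
\end{equation}
Here $G$ and $y_0$ are continuous and $G$ is Lipschitz in $y$. By Gronwall's inequality, $y(t)$ is a continuous function on $X_M(t)$. Together with the future of $\x$, it determines the cost up to $\delta$. We keep only these two properties, so that exact running maxima and other nonsmooth recursions are covered as well.

\begin{Def}[Augmentation]\label{def:aug}
A \emph{$(d,\delta)$-augmentation at speed $M$} is a family of continuous maps $Y_t:X_M(t)\to\R^d$, $0<t<1$, with the following property. If $\x,\x'\in X_M$ agree on $[t,1]$ and $Y_t(\x|_{[0,t]})=Y_t(\x'|_{[0,t]})$, then $|J(\x)-J(\x')|\le2\delta$. We let $d(J)$ be the least $d$ for which one exists for all $M,\delta>0$, and $d(J)=\infty$ if there is no such $d$.
\end{Def}

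The auxiliary states are driven by the trajectory. Reformulations that add a free parameter or a control, such as the minimization formula for conditional value-at-risk \cite{RU}, are not augmentations in this sense.

We use the following assumptions throughout.
\begin{itemize}
\item[\textbf{A.0}] \emph{Order independence: $J(\x)=J(\x')$ whenever $\mu_\x=\mu_{\x'}$.}
\item[\textbf{A.1}] \emph{$J$ is uniformly continuous, in the supremum norm, on bounded subsets of $C(T;\R^n)$.}
\end{itemize}
Both hold for \eqref{eq:DKH} with continuous $\ell$ and $g$. Time-dependent $\ell$ and $g$ are covered by appending time to the state. Control-dependent running costs and terminal costs can be added to any $J$ with at most one more state, so we leave them out.

We first record the known direction.

\begin{lem}\label{lem:suff}
Let $J$ be continuous and of the form \eqref{eq:NF} for all $\x$, with continuous $\ell_i$ and $g_j$. Then for all $M,\delta>0$ there is a standard problem \eqref{eq:standard} with $k+m$ auxiliary states. In particular, $d(J)\le k+m$.
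\end{lem}
\textbf{Proof:} The set $X_M$ is compact in the supremum norm, and the arguments of $\Psi$ are continuous on it. Hence $\Psi$ is continuous on their compact image and extends continuously to $\R^{k+m}$. Take $\dot y_i=\ell_i(x)$ and $\dot y_{k+j}=e^{\lambda g_j(x)}$, with $y(0)=0$. By equicontinuity, $\lambda^{-1}\log y_{k+j}(1)\to\max_tg_j(x(t))$ uniformly on $X_M$ as $\lambda\to\infty$. \eop

\subsection{A cost with no global normal form}\label{sec:example}
Let $n=1$, $\phi(z)=(\sin2\pi z)^+$ and $b_t=\max_{s\le t}x(s)$. Put
\[
I_t=\int_0^t\phi(x(s))\mathbf 1_{\{x(s)\ge\lfloor b_t\rfloor\}}\,ds,\qquad J(\x)=\phi(b_1)I_1 .
\]
This cost satisfies A.0--A.1, and $Y_t=(b_t,\phi(b_t)I_t)$ is a $(2,0)$-augmentation. Indeed, $I_t$ affects the cost only if $\lfloor b_1\rfloor=\lfloor b_t\rfloor$ and $\phi(b_1)>0$. In that case either $\phi(b_t)>0$, or $b_t$ is an integer and $I_t=0$.

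Suppose that \eqref{eq:NF} held for all $\x$, with any finite $k$ and $m$. On trajectories with range $[0,j+\frac14]$, $j=0,1,\dots$, the peaks are constant and $J$ is the integral of $\phi\mathbf 1_{[j,j+1/4]}$. By varying the lengths of pauses, we see that this function is the restriction of an element of $\operatorname{span}(1,\ell_1,\dots,\ell_k)$. That element vanishes on $[0,j]$ but not on $[0,j+1]$. These infinitely many elements are linearly independent, a contradiction. So a general theorem has to be local.

\section{The integral terms}\label{sec:int}

From here to the end of Section~\ref{sec:peak}, we assume A.0--A.1 and $d(J)\le d<\infty$.

Let $\Pp$ be the set of probability measures whose support is a continuum. We write $\mu_j\to\mu$ in $\Pp$ if the measures converge weakly and their supports converge. The cost extends to $\Pp$ (the proof is in the Appendix).

\begin{lem}\label{lem:ext}
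(i) Every $\mu\in\Pp$ is a limit of occupation measures of Lipschitz paths, which can be started at any prescribed point of $\supp\mu$.
(ii) There is a unique continuous $F:\Pp\to\R$ with $J(\x)=F(\mu_\x)$ for all $\x$.
\end{lem}

The hypothesis $d(J)\le d$ is used only through the next lemma. A history of duration $t$ has an occupation measure of mass $t$.

\begin{lem}[Antipodal histories]\label{lem:anti}
Let $Q$ be a compact convex set of dimension at least $d+1$, symmetric about $0$, with relative boundary $\partial Q$. Let $q\mapsto\bm\xi_q\in X_M(t)$ be continuous on $\partial Q$, and let all these histories end at the same point $z_0$. Then there is $q\in\partial Q$ such that
\begin{equation}\label{eq:anti}
F(\mu_{\bm\xi_q}+\rho)=F(\mu_{\bm\xi_{-q}}+\rho)
\end{equation}
for every positive measure $\rho$ of mass $1-t$ whose support is a continuum containing $z_0$.
\end{lem}
\textbf{Proof:} For each integer $j\ge M$, take a $(d,1/j)$-augmentation at speed $j$. By the Borsuk--Ulam theorem, its map $Y_t$ agrees on $\bm\xi_{q_j}$ and $\bm\xi_{-q_j}$ for some $q_j\in\partial Q$. Pass to a subsequence with $q_j\to q$. A fixed Lipschitz continuation from $z_0$ has speed at most $j$ for large $j$, and then its costs after these two histories differ by at most $2/j$. In the limit, \eqref{eq:anti} holds for the occupation measure of every Lipschitz continuation. Lemma~\ref{lem:ext} extends it to all $\rho$. \eop

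\subsection{Transfers of time that do not change the cost}
For a continuum $K$, let $\mathcal M(K)$ be the space of finitely supported signed measures on $K$ with total mass zero. Call $h\in\mathcal M(K)$ \emph{neutral} if
\[
F(\mu+sh)=F(\mu)\quad\text{whenever }\mu\in\Pp,\ \ \supp\mu\supseteq K,\ \ s\in\R,\ \ \mu+sh\ge0 .
\]
Note that $\mu+sh$ has the same support as $\mu$, since a continuum with more than one point has no isolated points. Let $N(K)$ be the set of neutral measures, and let $\|h\|$ be the total variation norm. The next lemma is proved in the Appendix.

\begin{lem}\label{lem:neutral}
(i) $N(K)$ is a linear space, and $N(K)\subseteq N(A)$ if $K\subseteq A$.

(ii) Let $K_j\to K$ and $\sum_{i=1}^qa_{ij}\delta_{z_{ij}}\in N(K_j)$, with $z_{ij}\in K_j$, $z_{ij}\to z_i$ and $a_{ij}\to a_i$. Then $\sum_ia_i\delta_{z_i}\in N(K)$.

(iii) Let $h_j\in\mathcal M(K)\setminus\{0\}$ be carried by a fixed finite set. Let $\tau_j\ge|h_j|$ be measures on $K$ with masses $t_j\to0$. Suppose that
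\[
F(\rho+\tau_j+h_j)=F(\rho+\tau_j-h_j)
\]
for every positive $\rho$ of mass $1-t_j$ whose support is a continuum containing $K$. Then every limit point of $h_j/\|h_j\|$ lies in $N(K)$.
\end{lem}

Let $E(K)$ be the space of functions $f:K\to\R$ with $\int f\,dh=0$ for all $h\in N(K)$. It contains the constants. Put $r(K)=\dim E(K)-1$.

\begin{lem}[Integrals on a fixed range]\label{lem:int}
Let $K$ be a continuum.

(a) $r(K)\le d$, and the elements of $E(K)$ are continuous.

(b) If $K\subseteq A$, then $E(A)|_K\subseteq E(K)$. There is a set $Z\subseteq K$ of $r(K)+1$ points such that $E(A)|_Z=\R^Z$ for all continua $A\supseteq Z$ close enough to $K$. In particular, $r(A)\ge r(K)$ for these $A$, and $E(K^\epsilon)|_K=E(K)$ for small $\epsilon$.

(c) If $\mu,\nu\in\Pp$ have support $K$ and give the same integral to every $f\in E(K)$, then $F(\mu)=F(\nu)$.
\end{lem}
\textbf{Proof:} \textbf{Part (a).} We show that any $d+2$ distinct points $z_0,\dots,z_{d+1}$ of $K$ carry a nonzero neutral measure. First let $K$ be a trace, and put
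\begin{equation}\label{eq:Q}
Q=\Big\{q\in[-1,1]^{d+2}:\sum_iq_i=0\Big\}.
\end{equation}
Let $\bm\xi_q$ run through a fixed loop that is based at $z_0$ and covers $K$. It spends time $t/2$ in motion and pauses at $z_i$ for time $t(1+q_i)/(2d+4)$. Apply Lemma~\ref{lem:anti} for a sequence $t\to0$, and then Lemma~\ref{lem:neutral}(iii). This gives the neutral measure. For general $K$, approximate by traces through the same points and use Lemma~\ref{lem:neutral}(ii) on normalized measures.

Hence $N(K)$ has codimension $r\le d$ in $\mathcal M(K)$. Choose $Z=\{z_0,\dots,z_r\}\subseteq K$ carrying no nonzero neutral measure. Each $z\in K$ has unique coefficients $\lambda_i(z)$, with sum $1$, such that
\[
\delta_z-\sum_i\lambda_i(z)\delta_{z_i}\in N(K).
\]
The $\lambda_i$ form a basis of $E(K)$, and $N(K)$ is their annihilator in $\mathcal M(K)$. They are bounded, since otherwise normalization and Lemma~\ref{lem:neutral}(ii) would give a nonzero neutral measure on $Z$. The same lemma shows that the graph of $\lambda$ is closed. So $\lambda$ is continuous.

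\textbf{Part (b).} The inclusion follows from Lemma~\ref{lem:neutral}(i). By Lemma~\ref{lem:neutral}(ii), $Z$ carries no nonzero element of $N(A)$ when $A\supseteq Z$ is close to $K$. This says that $E(A)|_Z=\R^Z$.

\textbf{Part (c).} Partition $K$ into Borel sets of diameter at most $1/j$. By Carath\'eodory's theorem, replace the part of $\mu$ on each set by a finitely supported measure on its closure with the same integrals of the $\lambda_i$. This gives $\mu_j$, and $\nu_j$ is obtained from $\nu$ in the same way. Then $\mu_j-\nu_j\in N(K)$, so
\[
F\big(\tfrac1j\mu+(1-\tfrac1j)\mu_j\big)=F\big(\tfrac1j\mu+(1-\tfrac1j)\nu_j\big).
\]
Let $j\to\infty$. \eop

Thus, among trajectories with the same range, the cost is a function of at most $d$ integrals. It remains to find how the cost depends on the range.

\section{The $L^\infty$ terms}\label{sec:peak}

\subsection{Idle excursions}
To compare different ranges, we need one list of integrands that serves for all of them.

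\begin{Def}[Frame]
A \emph{frame} consists of an open set $O$, a continuous map $\ell=(\ell_1,\dots,\ell_k):O\to\R^k$, and a family $\K$ of continua in $O$ such that, for each $A\in\K$:
\begin{itemize}
\item every continuum in $O$ that contains $A$ is in $\K$;
\item $A$ is a limit of traces in $\K$;
\item $1,\ell_1,\dots,\ell_k$ are linearly independent on $A$, and their span contains $E(A)$.
\end{itemize}
\end{Def}

Fix a frame. For $A\in\K$, let $D(A)$ be the interior of the convex hull of $\ell(A)$, which is a single point if $k=0$. This is exactly the set of values of $\int\ell\,d\mu$ over $\mu\in\Pp$ with support $A$. By Lemma~\ref{lem:int}(c), there is a function $\Phi$ such that
\[
F(\mu)=\Phi\Big(\supp\mu,\int\ell\,d\mu\Big)\qquad\text{whenever }\supp\mu\in\K .
\]

The function $\Phi$ is continuous. To see this, let $A_j\to A$ in $\K$ and $w_j\to w\in D(A)$. Realize $w$ by a measure $\rho+\sum_{i=0}^kp_i\delta_{z_i}$, where $\supp\rho=A$, all $p_i>0$, and the $\ell(z_i)$ are affinely independent. Approximate $\rho$ by measures with support $A_j$ and the $z_i$ by points of $A_j$. A vanishing correction of the $p_i$ then realizes $w_j$.

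Let $K\in\K$, and let $H\subset O$ be a continuum that meets $K$. We call $H$ \emph{idle over} $K$, and write $H\preceq K$, if
\[
\Phi(A\cup H,w)=\Phi(A,w)\qquad\text{for all }A\in\K\text{ with }A\supseteq K\text{ and all }w\in D(A).
\]
That is, once $K$ has been covered, a visit to $H$ matters only through the integrals. This relation has three properties.
\begin{itemize}
\item[(P1)] If $H\preceq K$ and $K\subseteq K'$, then every continuum $H'\subseteq H\cup K'$ that meets $K'$ is idle over $K'$.
\item[(P2)] If $H\preceq K$ and $H'\preceq K\cup H$, then $K\cup H\cup H'\preceq K$.
\item[(P3)] If $H_j\preceq K_j$, $K_j\to K\in\K$ and $H_j\to H\subset O$, then $H\preceq K$. In particular, if $H\not\preceq K$, then $H\not\preceq K^\epsilon$ for small $\epsilon$.
\end{itemize}
For (P1), note that $\Phi(A\cup H',w)=\Phi(A\cup H'\cup H,w)=\Phi(A\cup H,w)=\Phi(A,w)$ when $A\supseteq K'$. Property (P2) is immediate. For (P3), we have $\Phi(A^\epsilon\cup H_j,w)=\Phi(A^\epsilon,w)$ for $A\supseteq K$ and large $j$. Let $j\to\infty$ and then $\epsilon\to0$.

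\subsection{Counting integrals and excursions together}
Let $K\in\K$, and let $H_1,\dots,H_m\subset O$ be continua that meet $K$. Write
\[
L=K\cup\bigcup_jH_j,\qquad L_i=K\cup\bigcup_{j\ne i}H_j .
\]
The family $(K;H_1,\dots,H_m)$ is \emph{independent}, of size $m$, if $H_i\not\preceq L_i$ for every $i$. By (P3), independence survives small perturbations. So every independent family can be approximated by independent families of traces of the same size.

\begin{lem}[Counting]\label{lem:count}
Let $(K;H_1,\dots,H_m)$ be independent, and suppose that $\ell_1,\dots,\ell_k\in E(L^\epsilon)$ for some $\epsilon>0$. Then $k+m\le d$.
\end{lem}
\textbf{Proof:} We may assume that the family consists of traces and, by Lemma~\ref{lem:int}(b), that each $\ell_i$ is in $E(L)$. Suppose that $k+m\ge d+1$.

Choose $z_0,\dots,z_k\in K$ such that the $\ell(z_i)$ are affinely independent, and let $w_0$ be the barycenter of the $\ell(z_i)$. Let $p_i:[0,1]\to H_i$ be Lipschitz and onto, with $p_i(0)\in K$. For $a\in[-1,1]^m$, put
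\[
K(a)=K\cup\bigcup_ip_i\big([0,(1+a_i)/2]\big).
\]
For $(a,b)\in Q:=[-1,1]^m\times[-\eta,\eta]^k$, we construct a history of duration $t$. It follows a fixed loop that is based at $z_0$ and covers $K$. At $p_i(0)$ it makes the excursion $s\mapsto p_i(\min\{s,(1+a_i)/2\})$ and returns the same way. These motions take a fixed fraction $\theta$ of the time. The remaining time is spent in pauses at $z_0,\dots,z_k$, chosen so that the time average of $\ell$ is $w_0+b$. For small $\theta$ and $\eta$, the lengths of the pauses are positive and continuous in $(a,b)$. The histories then depend continuously on $(a,b)$ in some $X_M(t)$.

Lemma~\ref{lem:anti} gives $(a_t,b_t)\in\partial Q$ and measures $\mu_t^\pm$ of mass $t$ with
\begin{equation}\label{eq:pair}
\supp\mu_t^\pm=K(\pm a_t),\qquad\int\ell\,d\mu_t^\pm=t(w_0\pm b_t),\qquad F(\rho+\mu_t^+)=F(\rho+\mu_t^-)
\end{equation}
for all $\rho$ as in that lemma.

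\emph{Case 1: $b_t\ne0$ along a sequence $t\to0$.} Let $\tau_t\pm h_t$ be the measures on $\{z_0,\dots,z_k\}$ with the same masses and the same integrals of $\ell$ as $\mu_t^\pm$. They are positive if $\eta$ is small, and $h_t\ne0$. Let the support of $\rho$ be any continuum $A\supseteq L$, not necessarily inside $O$. Since $E(A)|_L\subseteq E(L)=\operatorname{span}(1,\ell)$, Lemma~\ref{lem:int}(c) allows us to replace $\mu_t^\pm$ by $\tau_t\pm h_t$ in the last equality of \eqref{eq:pair}. Lemma~\ref{lem:neutral}(iii) gives a nonzero $h\in N(L)$ on $\{z_0,\dots,z_k\}$. Then $\int\ell\,dh=0$, which contradicts affine independence.

\emph{Case 2: $b_t=0$ for all small $t$.} Along a sequence $t\to0$, some fixed coordinate $i$ of $a_t$ is $\pm1$. By symmetry, let it be $1$. Then
\[
H_i\subseteq K(a_t)\subseteq L_i\cup H_i,\qquad K(-a_t)\subseteq L_i .
\]
Let $A\in\K$ contain $L_i$, and let $w\in D(A)$. For small $t$ we have $(w-tw_0)/(1-t)\in D(A)$. So there is $\rho$ with support $A$, mass $1-t$ and $\int\ell\,d\rho=w-tw_0$. For this $\rho$, \eqref{eq:pair} reads $\Phi(A\cup H_i,w)=\Phi(A,w)$. Hence $H_i\preceq L_i$, a contradiction. \eop

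\subsection{The local normal form}
We now come to the first main result. The idea is to take an independent family of maximal size. Near each of its members, any two further excursions must be comparable, and this ordering defines a running maximum.

\begin{thm}[{\bf Local normal form}]\label{thm:local}
Assume A.0--A.1 and $d(J)\le d<\infty$. Let $K$ be a trace and $O\supset K$ an open set. Then there are a trace $L$ and an open set $O'$ with $K\subseteq L\subset O'\subseteq O$, continuous functions $\ell_1,\dots,\ell_k,g_1,\dots,g_m$ on $O'$ with $k+m\le d$, and a function $\Psi$, such that \eqref{eq:NF} holds for every $\x\in C(T;\R^n)$ with $L\subseteq x(T)\subset O'$.
\end{thm}
\textbf{Proof:} \textbf{Step 1: a frame.} Among the traces that contain $K$ and lie in $O$, choose $K_0$ with the largest value $k$ of $r$. By Lemma~\ref{lem:int}(b) and approximation by traces, $r(A)\le k$ for every continuum $A$ with $K\subseteq A\subset O$.

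Choose $\epsilon_0$ with $K_0^{\epsilon_0}\subset O$ and $E(K_0^{\epsilon_0})|_{K_0}=E(K_0)$. Then $E(K_0^{\epsilon_0})$ has a basis $1,\ell_1,\dots,\ell_k$, which stays independent on $K_0$. Let $O_1$ be the open $\epsilon_0$-neighborhood of $K_0$, and let $\K$ consist of the continua in $O_1$ that contain $K_0$. For $A\in\K$, the space $E(A)$ contains $1,\ell_1,\dots,\ell_k$ and has dimension at most $k+1$, so it equals their span. We have a frame, and Lemma~\ref{lem:count} applies to all its independent families.

Let $(K_1;H_1,\dots,H_m)$ be an independent family of maximal size, consisting of traces. Then $k+m\le d$.

\textbf{Step 2: the $H_i$ can be made disjoint.} Fix $i$ and choose $\epsilon$ with $H_i\not\preceq L_i^\epsilon$. Parametrize $H_i$ starting from a point of $K_1$, and cut it into consecutive pieces $P_1,P_2,\dots$ of diameter less than $\epsilon$. By (P1) and (P2), some $P_s$ is not idle over $L_i^\epsilon\cup P_1\cup\dots\cup P_{s-1}$. This piece is not contained in $L_i^\epsilon$, so it is disjoint from $L_i$.

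Add $P_1,\dots,P_{s-1}$ to $K_1$ and replace $H_i$ by $P_s$. The sets $L_j$, $j\ne i$, can only shrink, so the family stays independent by (P1). Doing this for each $i$ in turn makes the $H_i$ pairwise disjoint. Let $L$ be the union of the resulting family.

\textbf{Step 3: ordering the nearby ranges.} Choose $\epsilon$ so small that $L^\epsilon\subset O_1$, the sets $H_i^\epsilon$ are pairwise disjoint, and $H_i\not\preceq L_i^\epsilon$ for all $i$. Put $B=K_1^\epsilon$. By maximality, $(K_1;B,H_1,\dots,H_m)$ is not independent. No $H_i$ is idle over the rest of this family, because the rest lies in $L_i^\epsilon$. Hence
\begin{equation}\label{eq:base}
B\preceq L .
\end{equation}

Let $\A$ be the compact metric space of continua $A$ with $L\subseteq A\subseteq L^\epsilon$. For $A\in\A$, put
\[
A_i=B\cup(A\cap H_i^\epsilon),\qquad\text{so that}\qquad A\cup B=B\cup A_1\cup\dots\cup A_m .
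\]
Each $A_i$ is connected. Otherwise it would have a nonempty relatively clopen part disjoint from $B$. That part would lie in $H_i^\epsilon$ and miss all the other $A_j$, so it would disconnect $A\cup B$. The map $A\mapsto A_i$ is continuous, because the sets $H_j^\epsilon$ are at positive distance from each other.

For $A,A'\in\A$, the family $(K_1\cup H_i;\,A_i,\,A_i',\,(H_j)_{j\ne i})$ has size $m+1$, so it is not independent. Again no $H_j$ is idle over the rest, which lies in $L_j^\epsilon$. Therefore $A_i\preceq L\cup A_i'$ or $A_i'\preceq L\cup A_i$. Define
\[
A\le_iA'\iff A_i\preceq L\cup A_i' .
\]
This relation is total. It is transitive by (P1)--(P2) and closed by (P3). By Debreu's theorem \cite{Debreu}, a closed total preorder on a second countable space is represented by a continuous real function. Let $\Gamma_i:\A\to\R$ represent $\le_i$. Since $(A\cup A')_i=A_i\cup A_i'$, property (P1) gives
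\begin{equation}\label{eq:max}
\Gamma_i(A\cup A')=\max\{\Gamma_i(A),\Gamma_i(A')\}.
\end{equation}

\textbf{Step 4: the functions $g_i$.} Let $O'$ be the open $\epsilon$-neighborhood of $L$, and define
\[
g_i(z)=\min\{\Gamma_i(A):A\in\A,\ z\in A\},\qquad z\in O' .
\]
Adding a segment $[z,z']\subset O'$ to a set $A\ni z$ moves $A$ by at most $|z-z'|$. Since $\Gamma_i$ is uniformly continuous, $g_i$ is continuous.

We claim that $\Gamma_i(A)=\max_Ag_i$ for $A\in\A$ with $A\subset O'$. The inequality $\ge$ is clear. For the other one, take a dense sequence $z_s$ in $A$ and a minimizing set $A^{(s)}$ for each $z_s$. The finite unions of the $A^{(s)}$ converge to some $A^\infty\in\A$ that contains $A$. By \eqref{eq:max} and continuity, $\Gamma_i(A)\le\Gamma_i(A^\infty)\le\max_Ag_i$.

\textbf{Step 5: conclusion.} Let two trajectories as in the statement have ranges $A,A'$, the same maxima of all $g_i$, and the same integral $w$ of $\ell$. Then $w\in D(A)\cap D(A')$, and $A_i\preceq L\cup A_i'$ for every $i$. Together with \eqref{eq:base}, (P1) and (P2), this gives $A\preceq A'$. By symmetry, $A'\preceq A$. Hence
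\[
\Phi(A,w)=\Phi(A\cup A',w)=\Phi(A',w),
\]
and the two trajectories have the same cost. \eop

If $K$ is the range of a Lipschitz history, a loop of arbitrarily short duration covers $L$. From then on, and for as long as the state stays in $O'$, the given auxiliary states can be replaced by at most $d$ integrals and running maxima.

For $n=1$, the trajectories whose range lies in $O'$ and contains $L$ in its interior form an open set. By taking $O$ small, we find such trajectories arbitrarily close to any given one with range $K$. So for $n=1$ the normal form holds locally on an open dense subset of $C(T;\R)$.

\section{Global results}\label{sec:global}

\subsection{Shift-covariant costs}
The example of Section~\ref{sec:example} behaves differently at different levels. The following assumption rules this out.
\begin{itemize}
\item[\textbf{A.2}] \emph{Shift covariance: for each $c\in\R^n$ there are numbers $\alpha(c)\ne0$ and $\gamma(c)$ such that $J(\x+c)=\alpha(c)J(\x)+\gamma(c)$ for all $\x$.}
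\end{itemize}
An \emph{exponential polynomial} is a real linear combination of real and imaginary parts of functions $P(z)e^{\langle\zeta,z\rangle}$, with $P$ a polynomial and $\zeta\in\mathbb C^n$.

\begin{thm}[{\bf Global classification}]\label{thm:global}
Assume A.0--A.2. Then $d(J)<\infty$ if and only if
\begin{equation}\label{eq:global}
J(\x)=\Psi\Big(\int_0^1\ell_1(x)\,dt,\dots,\int_0^1\ell_k(x)\,dt,\ \max_t\langle v_1,x(t)\rangle,\dots,\max_t\langle v_m,x(t)\rangle\Big)
\end{equation}
for all $\x\in C(T;\R^n)$, for some function $\Psi$, unit vectors $v_j$, and a basis $1,\ell_1,\dots,\ell_k$ of a translation-invariant space of exponential polynomials. The least possible value of $k+m$ equals $d(J)$.
\end{thm}
\textbf{Proof:} By Lemma~\ref{lem:suff}, it suffices to obtain \eqref{eq:global} with $k+m\le d:=d(J)<\infty$. Assumption A.2 passes to $F$, so the spaces $N(K)$ and $E(K)$ move with $K$ under translations.

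\textbf{Step 1: a global frame.} We use a local form of the classical argument for translation-invariant spaces \cite{AK}. Fix $s>0$. By Lemma~\ref{lem:int}(b), each $f\in E(B_s)$ extends to an element of $E(B_{s+2\epsilon})$ for some $\epsilon>0$. The translates of this extension by vectors of length at most $\epsilon$ restrict to elements of the finite-dimensional space $E(B_{s+\epsilon})$. The same is true of its mollifications. The smooth elements of that space form a closed subspace, so the extension is smooth on $B_{s+\epsilon}$. Limits of difference quotients show that the partial derivatives of $f$ lie in $E(B_s)$.

A basis of $E(B_s)$, written as a vector $\mathbf f$, therefore satisfies $\partial_i\mathbf f=C_i\mathbf f$ with commuting matrices $C_i$. So $\mathbf f(z)=\exp(\sum_iz_iC_i)\mathbf f(0)$. Thus $E(B_s)$ is the restriction of a translation-invariant space $E_s$ of exponential polynomials. These spaces increase as $s$ decreases, and their dimensions are at most $d+1$. Hence they equal one space $E$ for all $s\le s_0$, for some $s_0>0$. Let $1,\ell_1,\dots,\ell_k$ be a basis of $E$.

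Let $K$ be any continuum and $f\in E(K)$. Extend $f$ to an element of $E(K^\epsilon)$. On each ball of radius $\epsilon$ centered at $z\in K$, the extension agrees with some $f_z\in E$. By analyticity, $z\mapsto f_z$ is locally constant, and hence constant. So $E(K)\subseteq E|_K$.

We obtain a frame with $O=\R^n$, in which $\K$ consists of the continua on which $1,\ell_1,\dots,\ell_k$ are independent. It contains every continuum with nonempty interior. Translations act on $\ell$ by invertible affine maps, so the relation $\preceq$ is translation invariant. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:small}
k+m\le d\quad\text{for every independent family of size $m$ whose union has diameter less than }s_0 .
\end{equation}

\textbf{Step 2: the idle region is convex.} Fix a continuum $K$ and $\epsilon>0$, and put $A=K^\epsilon$. Let $W$ be the union of the interiors of all continua $C\supseteq A$ with $C\preceq A$. Let $\Omega$ be the component of $W$ that contains the open $\epsilon$-neighborhood of $K$. By (P1) and (P2), each compact subset of $\Omega$ lies in one such $C$. We will use the following fact.
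\begin{itemize}
\item[$(*)$] Let $G\in\K$ lie in $\Omega$. Let $H$ be a continuum that meets $G$ and has a point $p\in\partial\Omega$ in its interior. Then $H\not\preceq G$.
\end{itemize}
Indeed, take $C\supseteq A\cup G$ with $C\preceq A$. If $H\preceq G$, then $C\cup H\preceq A$, so $p\in W$. But a boundary point of a component of an open set is not in that set.

Suppose that $\Omega$ is not convex. As in the proof of Tietze's theorem (see \cite{Val}), we first find a point of local nonconvexity. Since $\Omega$ is polygonally connected, there are points $a,b,c$ with $[a,b]\cup[b,c]\subset\Omega$ and $[a,c]\not\subset\Omega$. Move $a$ and $c$ slightly away from $b$ along these segments. The triangle $\Delta$ with vertices $a,b,c$ now has a point outside $\Omega$ in its relative interior.

Almost every linear function on the plane of $\Delta$ has a unique maximizer on the compact set $\Delta\setminus\Omega$. Choose one that is close to the height above $[a,c]$, up to an additive constant. Its maximizer $p$ lies in the relative interior of $\Delta$. Therefore $p\in\partial\Omega$, and there are arbitrarily short independent vectors $e,v$ with
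\[
\{p+\sigma e+\sigma'v:\ |\sigma|\le1,\ 0\le\sigma'\le1\}\subset\Omega\cup\{p\}.
\]

Consider the comb with base $[v,v+e]^\eta$ and $d+1$ teeth
\[
H_j=[e_j,e_j+v]^\eta,\qquad e_j=je/(d+1),\quad j=1,\dots,d+1 .
\]
For small $\eta$, translation by $p-e_j$ moves the base and all the other teeth into $\Omega$, and moves $H_j$ onto a neighborhood of $p$. By $(*)$ and translation invariance, the comb is an independent family of size $d+1$. This contradicts \eqref{eq:small}. So $\Omega$ is convex.

\textbf{Step 3: there are at most $d-k$ normal directions.} Call a unit vector \emph{active} if, for some choice of $K$ and $\epsilon$, it is the only outer unit normal of $\Omega$ at some boundary point. Let $v_1,\dots,v_m$ be distinct active vectors, with corresponding sets $\Omega_j$ and boundary points $p_j$.

Choose $\theta\in(0,1)$ with $\theta+\langle v_i,v_j\rangle<1$ for all $i\ne j$. Consider the family with base $B_\theta$ and members $H_j=[0,v_j]^\theta$. The set $L_j-v_j$ is a compact subset of the open half-space $\{z:\langle v_j,z\rangle<0\}$. Since the normal at $p_j$ is unique, this half-space is the increasing union of the open sets $(\Omega_j-p_j)/s$ as $s\downarrow0$. Hence, for small $s$,
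\[
p_j+s(L_j-v_j)\subset\Omega_j,\qquad\text{while }p_j+s(H_j-v_j)\text{ is a neighborhood of }p_j .
\]
By $(*)$, the family scaled by $s$ is independent, and \eqref{eq:small} gives $k+m\le d$. From now on, $v_1,\dots,v_m$ is the list of all active vectors.

\textbf{Step 4: conclusion.} Let $\mu,\mu'\in\Pp$ have the same integral of $\ell$. Suppose that their supports $K,K'$ give the same maximum to each $\langle v_j,\cdot\rangle$. Put $A=K^\epsilon$ and $A'=(K')^\epsilon$, and let $C$ be the convex hull of $A\cup A'$.

A closed convex set with nonempty interior is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique \cite[Theorem~18.8]{Rock}. Apply this to $\overline\Omega\supseteq A$. The normals are among the $v_j$, so $C\subseteq\overline\Omega$. Shrinking $C$ towards a point of $K$ gives compact subsets of $\Omega$, and these are idle over $A$. By (P3), $C\preceq A$. In the same way, $C\preceq A'$.

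Convolve $\mu$ and $\mu'$ with the uniform distribution on $B_\epsilon$. The results $\mu_\epsilon,\mu'_\epsilon$ have supports $A,A'$. They have the same integral $w$ of $\ell$, because $E$ is translation invariant. Hence $F(\mu_\epsilon)=\Phi(C,w)=F(\mu'_\epsilon)$. Letting $\epsilon\to0$ gives $F(\mu)=F(\mu')$. \eop

If $J$ depends only on the range, the proof gives $k=0$. Thus the diameter of the range has $d(J)=\infty$ when $n\ge2$, since a ball can be enlarged without changing finitely many linear maxima.

The theorem also applies to a positively homogeneous cost of positive scalar trajectories, provided that $\x\mapsto J(e^{\x})$ satisfies A.0--A.1. If the latter cost needs finitely many states, then $J$ is a function of the minimum, the maximum, and finitely many integrals of $x^\zeta(\log x)^j$.

\subsection{Coherent costs}
Let $n=1$. The following are the axioms of \cite{ADEH}, with time in place of chance.
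\begin{itemize}
\item[\textbf{A.3}] \emph{Coherence: $J$ is nondecreasing, convex and positively homogeneous, and $J(\x+c)=J(\x)+c$ for all constants $c$.}
\end{itemize}
This assumption implies A.1 and A.2. Examples include the average over the worst fraction of the time and the mean plus the upper semideviation.

\begin{thm}[{\bf Coherent costs}]\label{thm:coherent}
Let $n=1$, and assume A.0 and A.3. Then $d(J)<\infty$ if and only if there is $\beta\in[0,1]$ such that
\[
J(\x)=(1-\beta)\int_0^1x(t)\,dt+\beta\max_tx(t)\qquad\text{for all }\x\in C(T;\R).
\]
\end{thm}
\textbf{Proof:} Sufficiency is Lemma~\ref{lem:suff}. Let $d(J)<\infty$. By homogeneity, the space $E$ in the previous proof is invariant under positive dilations. So is its finite set of exponents, which must then be $\{0\}$. Hence $E$ consists of the polynomials of degree at most $k$, and $J$ is a function of the first $k$ moments, the minimum and the maximum.

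\textbf{Step 1: supporting functionals.} Let $q\in C(T;\R)$ be strictly increasing, with $a=q(0)$ and $b=q(1)$. By the Hahn--Banach theorem, there is a linear functional $\pi\le J$ with $\pi(q)=J(q)$. By A.3 it is a probability measure on $T$.

Let $\varphi\in C_c(0,1)$ satisfy $\int q^j\varphi\,dt=0$ for $0\le j<k$. Choose $\varphi_0,\dots,\varphi_{k-1}\in C_c(0,1)$ dual to the functions $q^j$. The implicit function theorem gives $c_i(s)=o(s)$ such that $q_s=q+s\varphi+\sum_ic_i(s)\varphi_i$ has the same first $k$ moments as $q$. For small $|s|$ it also has the same range. Hence $\pi(q_s)\le J(q_s)=\pi(q)$, which forces $\pi(\varphi)=0$. Therefore
\[
\pi=P(q(t))\,dt+\beta_0\delta_0+\beta_1\delta_1,
\]
where $P$ is a polynomial of degree less than $k$ that is nonnegative on $[a,b]$.

If continuous functions $y_j$ have range $[a,b]$ and $\mu_{y_j}\to\mu_q$ weakly, then $\limsup_j\pi(y_j)\le J(q)=\pi(q)$ by Lemma~\ref{lem:ext}. First, change $q$ on $[0,1/j]$ so that it starts at $b$ and passes through $a$. This gives $\beta_0(b-a)\le0$, so $\beta_0=0$. Next, exchange the values of $q$ on disjoint interior intervals $I$ and $I+s$, $s>0$, and interpolate the jumps on sets of vanishing length. This gives
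\[
\int_I\big(q(t+s)-q(t)\big)\big(P(q(t))-P(q(t+s))\big)\,dt\le0 .
\]
So $P$ is nondecreasing on $[a,b]$.

\textbf{Step 2: lowering the minimum.} For large $R$, put $\eta=R^{-k-2}$ and $q_R(t)=q(t)-R(1-t/\eta)^+$. Since $\pi$ has no atom at $0$,
\[
J(q)\ge J(q_R)\ge\pi(q_R)=J(q)-O(R\eta).
\]
Step 1 for $q_R$ gives a functional $\pi_R=P_R(q_R)\,dt+\beta_R\delta_1$, with $P_R$ nonnegative and nondecreasing on $[a-R,b]$. The bound $\int_{1/2}^1P_R(q)\,dt\le1$ shows that the coefficients of $P_R$ are bounded. Along a subsequence, $\beta_R\to\beta(q)$ and $P_R$ converges. The limit is a polynomial that is nonnegative and nondecreasing on $(-\infty,b]$, so it is constant.

The interval $[0,\eta]$ contributes $O(R^k\eta)\to0$ to both $\pi_R(1)$ and $\pi_R(q_R)$. Hence the limit $\pi_\infty=(1-\beta(q))\,dt+\beta(q)\delta_1$ satisfies $\pi_\infty\le J$ and $\pi_\infty(q)=J(q)$.

\textbf{Step 3: conclusion.} Apply $\pi_\infty\le J$ to another strictly increasing $q'$. Since $q'(1)>\int q'\,dt$, we get $\beta(q)\le\beta(q')$. By symmetry, $\beta(q)$ is a constant $\beta\in[0,1]$. Finally, the nondecreasing rearrangement of any $\x$ is continuous, has the same occupation measure, and is a uniform limit of strictly increasing functions. \eop

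\section{Queueing control: percentiles and the peak}\label{sec:queue}

Consider a fluid queue whose occupancy $x(t)\in[0,1]$ changes at the arrival rate minus the service rate. As these rates range over bounded nonnegative functions, $\x$ ranges over the Lipschitz paths in $[0,1]$. For $0<p\le1$, the $p$-th percentile of the occupancy is
\[
J_p(\x)=\min\{z:\mu_\x([0,z])\ge p\}.
\]
The peak is $J_1$, and the running maximum is a $(1,0)$-augmentation for it. Restrict Definition~\ref{def:aug} to paths in $[0,1]$. Let $\delta_p(d)$ be the infimum of those $\delta$ for which $J_p$ has a $(d,\delta)$-augmentation at every speed.

\begin{thm}[{\bf Percentiles}]\label{thm:queue}
For $0<p<1$ and every integer $d\ge0$, we have $\delta_p(d)=\dfrac1{2(d+1)}$.
\end{thm}
\textbf{Proof:} Put $z_i=i/(d+1)$ for $i=0,\dots,d+1$.

\emph{Upper bound.} For $1\le i\le d$, choose a continuous $\ell_i$ with $\mathbf 1_{[0,z_i]}\le\ell_i\le\mathbf 1_{[0,z_i+\epsilon]}$ on $[0,1]$. If $\int\ell_i\,d\mu_\x\ge p$, then $J_p\le z_i+\epsilon$. Otherwise $J_p>z_i$. So these $d$ integrals confine $J_p$ to an interval of length $1/(d+1)+\epsilon$.

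\emph{Lower bound.} Fix $0<t<\frac12\min\{p,1-p\}$. Choose $\theta>0$ so small that $4\theta<\kappa:=(t-\theta)/(d+2)$. For $q$ in the set $Q$ of \eqref{eq:Q}, let $\bm\xi_q$ go from $0$ to $1$ and back, with time $\theta$ in motion and a pause of length $\kappa(1+q_i)$ at $z_i$. Take a $(d,\delta)$-augmentation at speed $2/\theta$. By the Borsuk--Ulam theorem, $Y_t(\bm\xi_q)=Y_t(\bm\xi_{-q})$ for some $q\in\partial Q$.

Some coordinate of $q$ is $\pm1$, so $|q_0+\dots+q_i|\ge\frac12$ for some $i\le d$. The two histories therefore pause at levels up to $z_i$ for total times that differ by at least $\kappa$. Continue both in the same way, moving from $0$ to $z_{i+1}$ in time $\theta$ and pausing only at $z_i$ and $z_{i+1}$. Choose these pauses so that the two total pause times at levels up to $z_i$ have average $p$. This is possible by the choice of $t$.

One of the two trajectories spends more than time $p$ in $[0,z_i]$, so its percentile is at most $z_i$. The other spends at most $p-\kappa/2+2\theta<p$ in $[0,z_{i+1})$, so its percentile is at least $z_{i+1}$. Hence $2\delta\ge1/(d+1)$. \eop

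For example, a guarantee of one percent of the buffer size for the $95$th percentile, valid for all bounded rates, needs at least $49$ auxiliary states.

\section{Conclusions}\label{sec:concl}

Among uniformly continuous order-independent costs, integrals and peaks are locally the only ingredients compatible with a fixed number of auxiliary states. Allowing nonlinear auxiliary dynamics, and an error that tends to zero, adds nothing else. Under shift covariance the description is global and gives the exact number of states. For coherent costs of a scalar quantity, it leaves only the trade-off between the average and the peak that is studied in \cite{DKH}.

\section*{Future work}
Our lower bounds use arbitrarily fast trajectories, so a particular slow system may need fewer states. Costs that depend on the order of events are not classified here. For $n\ge2$, it would be useful to find conditions, such as convexity of $J$, under which the formula of Theorem~\ref{thm:local} holds on sets that are open in the uniform topology.

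\appendix

\subsection*{Proof of Lemma~\ref{lem:ext}}
In this proof, distances in $\R^n$ are measured in the maximum norm. Let $W_\infty(\mu,\nu)$ be the least $\eta$ such that $\mu$ and $\nu$ have a coupling carried by $\{|z-z'|\le\eta\}$. Convergence in $W_\infty$ implies convergence in $\Pp$.

\textbf{Part (i).} Consider a positive combination of the length measures on all edges of a finite connected graph. It is the occupation measure of a polygonal path between any two prescribed vertices: take a walk through all edges, and divide the mass of each edge among its traversals.

Given $\nu\in\Pp$ and $\eta>0$, let $\nu^0$ be the image of $\nu$ under rounding to $\eta\mathbb Z^n$. Let $\vartheta$ be the normalized length measure on the lattice edges in $[-5\eta,5\eta]^n$. Since $\supp\nu$ is connected, $\tilde\nu=\nu^0*\vartheta$ is a measure of the above kind, and $W_\infty(\nu,\tilde\nu)\le6\eta$. To start at a prescribed point of $\supp\nu$, add a short initial segment, traversed in a vanishing time.

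\textbf{Part (ii).} Suppose that $W_\infty(\mu_\x,\nu)\le\eta$. We construct a path $\tilde\x$ with $\mu_{\tilde\x}=\tilde\nu$ and $\|\tilde\x-\x\|_\infty\le10\eta$.

Split $T$ into intervals $I_i=[t_i,t_{i+1}]$ on which $\x$ oscillates by at most $\eta$, and let $c_i$ be the rounding of $x(t_i)$. The coupling splits $\nu$ into measures $\nu_i$ of mass $|I_i|$, carried within $2\eta$ of $x(t_i)$. Every atom of $\nu_i^0$ is then within $3\eta$ of $c_i$ and within $5\eta$ of $c_{i+1}$. So $\nu_i^0*\vartheta$ is carried by a connected graph containing $c_i$ and $c_{i+1}$. It is therefore the occupation measure of a path on $I_i$ from $c_i$ to $c_{i+1}$. Concatenating these paths gives $\tilde\x$.

If $W_\infty(\mu_\x,\mu_{\x'})\le\eta$, apply this to both paths with $\nu=\mu_\x$. Then $J(\tilde\x)=J(\tilde\x')$ by A.0. By A.1, $|J(\x)-J(\x')|\le2\omega(10\eta)$, where $\omega$ is a modulus of continuity of $J$ on a suitable bounded set. So $J$ extends uniquely to a $W_\infty$-continuous function $F$ on $\Pp$.

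It remains to show that $\mu_j\to\mu$ in $\Pp$ implies $W_\infty(\mu_j,\mu)\to0$; see also \cite{JR}. Fix $\eta>0$. Let $c>0$ be a lower bound for the $\mu$-mass of the balls of radius $\eta$ centered on $K=\supp\mu$. For large $j$, the Prokhorov distance between the measures and the Hausdorff distance between their supports are less than $\min\{c,\eta\}$.

Let $A\subseteq\supp\mu_j$ be closed and nonempty. If $K\subseteq A^{3\eta}$, then $\mu(A^{4\eta})=1$. Otherwise, by connectedness, $K$ has a point at distance exactly $3\eta$ from $A$, and
\[
\mu(A^{4\eta})\ge\mu(A^\eta)+c\ge\mu_j(A).
\]
So $\mu_j(A)\le\mu(A^{4\eta})$ for all closed $A$. By Strassen's theorem \cite{Strassen}, this is equivalent to $W_\infty(\mu_j,\mu)\le4\eta$. \eop

\subsection*{Proof of Lemma~\ref{lem:neutral}}
We begin with a test for neutrality. Let $h\in\mathcal M(K)$ be carried by a finite set $Z\subseteq K$. Call $\mu\in\Pp$ a \emph{test measure} if its support contains $K$ and it has an atom at each point of $Z$. Then $h$ is neutral if and only if, for every test measure $\mu$, the function $s\mapsto F(\mu+sh)$ is constant near $0$.

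Necessity is clear. For sufficiency, take a segment from $\mu$ to $\mu+sh$ as in the definition of neutrality, and mix it with a small multiple of the uniform distribution on $Z$. The new segment consists of test measures, so $F$ is constant along it. Now let the multiple tend to zero.

\textbf{Part (i).} Linearity follows from the test, with a set $Z$ that carries both measures. Monotonicity follows from the definition.

\textbf{Part (ii).} Write a test measure for $Z=\{z_1,\dots,z_q\}$ as $\mu=\rho+\epsilon\sum_i\delta_{z_i}$, where $\epsilon>0$ and $\rho\ge0$ has the same support $A$ as $\mu$. Let $A_j$ be the union of $A$, $K_j$ and a shortest segment between them, so that $A_j\to A$. Choose $\rho_j\to\rho$ weakly, with the same mass as $\rho$ and with support $A_j$. Put $\mu_j=\rho_j+\epsilon\sum_i\delta_{z_{ij}}$. If $|s|\max_i|a_i|<\epsilon$, then for large $j$,
\[
F\Big(\mu_j+s\sum_ia_{ij}\delta_{z_{ij}}\Big)=F(\mu_j).
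\]
Let $j\to\infty$ and apply the test.

\textbf{Part (iii).} Pass to a subsequence with $e_j=h_j/\|h_j\|\to h$. Fix a test measure $\mu$. For $s$ in a small interval about $0$ that does not depend on $j$, and for large $j$, put
\[
\phi_j(s)=F\big((1-t_j)\mu+\tau_j+se_j\big).
\]
The hypothesis with $\rho=(1-t_j)\mu+se_j$ shows that $\phi_j$ has period $2\|h_j\|\le2t_j$ on this interval. Given $s$ in its interior, choose multiples $s_j$ of the period with $s_j\to s$. By continuity of $F$,
\[
F(\mu+sh)=\lim_j\phi_j(s_j)=\lim_j\phi_j(0)=F(\mu).
\]
So $h$ is neutral. \eop

\end{document}
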